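# The price of not knowing a matrix game

Claude

*Autonomous unpublished manuscript*

**Abstract**

A player repeats a zero-sum game whose $n\times m$ matrix he does not know. After each round he is told his own payoff and nothing else. Auer, Cesa-Bianchi, Freund and Schapire showed that a bandit algorithm brings his per-round payoff within $O(T^{-1/2})$ of the value of the game in $T$ rounds. Their lower bound for bandits does not apply to this problem. We ask whether the rate is nevertheless the right one.

We show that the answer depends on whether the player has two actions or more. With two actions, his expected total payoff can be kept within $O(\ln T)$ of $T$ times the value. The constant is absolute, and the bound holds for every matrix, every number of columns and every adaptive opponent. If the number of columns is fixed, the bound improves to $O(\ln\ln T)$. Both rates are optimal.

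With $n\ge 3$ actions there is no improvement: the optimal total loss is $\Theta(\sqrt{nT})$, already for games with two columns.

**Keywords:** unknown matrix games, adversarial bandit problem, minimax value
**AMS subject classification:** 68Q32 91A20 91A26

## 1 Introduction

In the unknown game problem, studied by Baños [3] and Megiddo [12], a row player and a column player repeatedly play a fixed matrix game. The column player knows the matrix. The row player knows only how many rows it has and that its entries lie in $[0,1]$. He sees the entries that he is paid, but he is never told which column was chosen.

Had he known the matrix, the row player could have secured the value of the game in every round. We therefore measure his performance by the "shortfall", which is $T$ times the value minus his expected return over $T$ rounds. This quantity is also called Nash regret. Auer et al. [2, Theorem 9.3] bounded it by $O(\sqrt{nT\ln n})$ by treating the $n$ rows as the arms of an adversarial bandit. The algorithm of Audibert and Bubeck [1] improves this to $O(\sqrt{nT})$.

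Auer et al. also proved that the regret of every bandit algorithm is $\Omega(\sqrt{nT})$, and one might think that this settles the matter. However, their construction uses independent binary rewards. Viewed as a matrix, it contains a column of zeros, so its value is zero and no player falls short of it. Is it really as hard to earn the value of an unknown game as to compete with the best arm of a bandit?

We prove that it is as hard with three rows, and exponentially easier with two. As $T\to\infty$, the optimal worst-case shortfall has the following orders.

| Rows | Columns | Shortfall | Theorems |
|---|---|---|---|
| $2$ | any fixed $m\ge2$ | $\Theta(\ln\ln T)$ | 4.1, 5.1 |
| $2$ | unrestricted, or $m\ge T^{\varepsilon}$ for fixed $\varepsilon>0$ | $\Theta(\ln T)$ | 3.1, 5.2 |
| $n\ge3$ | any $m\ge 2$ | $\Theta(\sqrt{nT})$ | 5.3 and [1] |

Our main results are the first two lines. They require no gap between payoffs and no uniqueness of optimal strategies.

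The reason why two rows are special can be put briefly. Let $(p,q)$ be an optimal mixed strategy, and suppose that the column player concedes nothing to it. Then $pa+qb$ is the same for all the columns $(a,b)$ that he uses, so $p$ times the standard deviation of $a$ equals $q$ times that of $b$. Each standard deviation can be measured from one row alone. Thus an opponent who varies the payoffs must either concede something or disclose $p$. With three rows, the separate distributions of the payoffs no longer determine an optimal strategy.

Recent work on the shortfall has mostly assumed that payoffs are noisy and that the opponent's column is observed. In that setting O'Donoghue, Lattimore and Osband [13] proved bounds of order $\sqrt{nmT}$, up to logarithms. Polylogarithmic bounds with matrix-dependent constants were obtained by Maiti, Jamieson and Ratliff [11] for $2\times2$ games, and by Y. Zhang [17] for all games.

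The work closest to ours is that of Ito et al. [7], who also consider hidden columns. They prove a matrix-dependent logarithmic bound for games with a strict pure equilibrium. They also show that, with noisy payoffs, a shortfall of $\Omega(\sqrt T)$ is unavoidable in $2\times2$ games. It is therefore essential that our player receives the entries exactly, as in [2]. For general two-row games in this model, we know of no earlier bound below $O(\sqrt T)$.

As a remark, per-round errors of order $(\ln T)/T$ also occur in Zamir's examples [15] of repeated games with incomplete information. Those examples concern a known prior over specified matrices, and the benchmark is the limiting value of the Bayesian game.

Our proofs borrow several ideas. The first algorithm keeps exponential weights on a continuum, as Cover [5] does. It also uses importance weighting as in [2], the classical center-of-gravity cut, and a bias towards high values like that of T. Zhang [16]. The second upper bound follows the information-theoretic analysis of Russo and Van Roy [14]. That method was carried to adversarial problems through the minimax theorem by Bubeck et al. [4], and to general potentials by Lattimore and Szepesvári [9]. The main new ingredients are the inequalities for two rows in Lemmas 3.2 and 4.3.

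## 2 Notation and terminology

An *unknown game* is a matrix $\mathbf M\in[0,1]^{n\times m}$. We write $v^*$ for its value. In round $t$ the players simultaneously choose a row $i_t$ and a column $j_t$, and the row player observes and receives $x_t=\mathbf M_{i_tj_t}$.

A *player algorithm* $A$ maps the past pairs $(i_s,x_s)$ to a distribution from which $i_t$ is drawn. The column player may randomize. He knows $\mathbf M$, the algorithm, and all past rows and columns. The *shortfall* of $A$ is

$$S_A(T)\stackrel{\rm def}{=}Tv^*-\mathbf E\Big[\sum_{t=1}^Tx_t\Big].$$

Let $S^*(n,m,T)$ be the infimum over $A$ of the supremum of $S_A(T)$ over matrices and column players. Since columns can be repeated, $S^*$ is nondecreasing in $m$.

When $n=2$ we write a column as $(a,b)$. A *hypothesis* is a point $\theta=(p,v)\in[0,1]^2$, read as the claim that playing row 1 with probability $p$ secures $v$. We always write $q=1-p$ and $(p_1,p_2)=(p,q)$, and likewise for capital and primed letters. The *slack* of $\theta$ at a column is

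$$u_\theta(a,b)\stackrel{\rm def}{=}pa+qb-v .$$

We call $\theta$ *feasible* for the column if the slack is nonnegative. Finally, $y^+=\max\{y,0\}$, $y^-=(-y)^+$ and $[t]=\{1,\dots,t\}$.

## 3 Upper bounds on the shortfall with two rows

In this section we analyze the algorithm **ExpV** ("Exponential weights for the Value"), described in Figure 1. It keeps a distribution over hypotheses and usually plays according to its mean $(P,V)$.

The points at which the mean hypothesis has zero slack are $(V+Q\zeta,\,V-P\zeta)$ for $\zeta\in\mathbb R$. At such a point, the slack of $\theta$ is

$$h(\zeta)=(p-P)\zeta-(v-V).$$

After seeing one entry of a column, the algorithm finds the point of this line that has the same entry. It then judges every hypothesis by its slack at that point. Negative slack is penalized through the convex, nonincreasing function

$$\omega(y)\stackrel{\rm def}{=}\frac{(y^-)^2}{1+y^-}\le y^-\min\{1,y^-\}.$$

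---

**Algorithm ExpV**

**Parameter:** Real $\eta>0$.

**Initialization:** $w_1(\theta)=1$ for $\theta\in[0,1]^2$.

**For each** $t=1,2,\dots$

1. Let $\mu_t$ be the distribution with density proportional to $w_t(\theta)e^{\eta v}$, and let $(P,V)$ be its mean.

2. *Cutting round.* If $\mu_t\{v-(1-p_i)>V\}\ge1/4$ for some row $i$, play that row, receive $x_t$, and set
$$\tau_t(\theta)=\begin{cases}\eta(V-x_t)&\text{if } v-(1-p_i)\le x_t,\\ -\infty&\text{otherwise.}\end{cases}$$

3. *Regular round.* If there is no such row, let $\zeta_0\in[-10,10]$ minimize the variance of $h(\zeta_0)$ under $\mu_t$. Draw row $i$ with probability $P_i$ and receive $x_t$. Let $\zeta_i$ be the point of $[-10,10]$ nearest to $(x_t-V)/Q$ if $i=1$, and nearest to $(V-x_t)/P$ if $i=2$. Set
$$\tau_t(\theta)=\frac{\eta}{P_i}\left[(1-P_i)\,h(\zeta_i)+\frac{(-1)^i}{20}\int_{\zeta_0}^{\zeta_i}h(\zeta)\,d\zeta\right]-\frac{\eta}{80}\,\omega\!\left(\frac{h(\zeta_i)}{P_i}\right).$$

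4. Set $w_{t+1}(\theta)=w_t(\theta)\exp(\eta v+\tau_t(\theta))$.

*Figure 1: Algorithm **ExpV** for games with two rows.*

---

**Theorem 3.1** *If* **ExpV** *is run with $\eta=10^{-8}$, then*

$$S_{\mathbf{ExpV}}(T)\le \frac2\eta\ln T+2$$

*holds for every matrix with two rows, every column player and every $T\ge1$.*

We have not tried to optimize the constant.

Each $\tau_t$ is a concave function of $\theta$, and no cut removes the region $v\le\min\{p,q\}$. Hence $\mu_t$ is well defined, its density is log-concave, and $0<P<1$. We use the following standard facts [10, Section 5]. If $X$ is a nonconstant affine function of a vector with a log-concave density, and $\sigma=\mathrm{sd}(X)$ is its standard deviation, then:

- **(L1)** each of the events $X\ge \mathbf EX$ and $X\le\mathbf EX$ has probability at least $1/e$;
- **(L2)** the density of $X$ is at most $1/\sigma$;
- **(L3)** $\mathbf P\{|X-\mathbf EX|>s\sigma\}\le e^{1-s}$ for all $s\ge0$.

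The proof rests on two lemmas. The first shows that feasible hypotheses gain weight when the payoff is below $V$. The second shows that the factor $e^{\tau_t}$ never increases the total weight.

**Lemma 3.2** *Fix the past and the column $(a,b)$ of round $t$, and let $\mathbf E_t$ denote expectation over the choice of row. If $\theta$ is feasible for $(a,b)$, then*

$$\mathbf E_t[\tau_t(\theta)]\ge\eta\,(V-\mathbf E_t[x_t]).$$

**Proof.** In a cutting round, feasibility gives $v\le p_ix_t+(1-p_i)\le x_t+(1-p_i)$, so the claim holds with equality.

In a regular round, put $z=a-b$, $r=Pa+Qb-V$ and $s=u_\theta(a,b)\ge0$. Then $|z|\le 1$, $|r|\le1$ and $s=r+h(z)$. The two possible points $\zeta_1,\zeta_2$ are obtained by clipping

$$z_1=z+r/Q,\qquad z_2=z-r/P .$$

In particular, $\zeta_i$ lies between $z$ and $z_i$. The affine function $k(\zeta)=s-h(\zeta)$ satisfies

$$k(z)=r,\qquad k(z_1)=rq/Q,\qquad k(z_2)=rp/P .$$

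Therefore $k_1=k(\zeta_1)$, $k_2=k(\zeta_2)$ and $d=\zeta_1-\zeta_2$ are each zero or of the same sign as $r$. Moreover, $|k_i|/P_i\le|r|/(PQ)$. Let

$$\Gamma=d\,(k_1+k_2)=|d|\,(|k_1|+|k_2|).$$

If neither point is clipped, then $|d|=|r|/(PQ)$. Otherwise $|d|\ge9$.

When we take the expectation, $\zeta_0$ cancels:

$$\frac{\mathbf E_t[\tau_t(\theta)]}{\eta}=h(Q\zeta_1+P\zeta_2)-\frac1{20}\int_{\zeta_2}^{\zeta_1}h(\zeta)\,d\zeta-\frac1{80}\sum_{i=1}^2P_i\,\omega\!\left(\frac{h(\zeta_i)}{P_i}\right).\tag{1}$$

We bound the three terms in turn.

Without clipping, $Q\zeta_1+P\zeta_2=z$. With clipping, $Q(\zeta_1-z)$ and $P(\zeta_2-z)$ have opposite signs and moduli at most $|r|$, so $|Q\zeta_1+P\zeta_2-z|\le1$. In that case the slope of $h$ has modulus $|k_1-k_2|/|d|\le\Gamma/d^2\le\Gamma/81$. In both cases,

$$h(Q\zeta_1+P\zeta_2)\ge s-r-\Gamma/80.\tag{2}$$

Since $h$ is affine and $|d|\le20$,

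$$-\frac1{20}\int_{\zeta_2}^{\zeta_1}h(\zeta)\,d\zeta=-\frac{d}{20}\Big(s-\frac{k_1+k_2}2\Big)\ge-s+\Gamma/40.\tag{3}$$

Finally, $h(\zeta_i)\ge-|k_i|$ gives

$$\sum_iP_i\,\omega\!\left(\frac{h(\zeta_i)}{P_i}\right)\le\sum_i|k_i|\min\Big\{1,\frac{|r|}{PQ}\Big\}\le\Gamma.\tag{4}$$

By (2)–(4), the right side of (1) is at least $-r$. □

**Lemma 3.3** *In every round, and for every row and payoff, $\int e^{\tau_t}d\mu_t\le1$.*

**Proof.** In a cutting round with $x_t\ge V$ we have $\tau_t\le0$. In a cutting round with $x_t<V$, a set of mass at least $1/4$ is removed, so the integral is at most $\frac34e^\eta\le1$.

Consider a regular round. In the rest of this proof, probabilities and moments refer to $\theta\sim\mu_t$.

For either row $j$, the variable $v-(1-p_j)$ has mean $V-(1-P_j)$, and it exceeds $V$ with probability less than $1/4$. By (L1), it lies in an interval of length $1-P_j$ with probability at least $1/e-1/4>1/9$. By (L2), its standard deviation is at most $9(1-P_j)$.

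Similarly, $1-p_j$ lies in $[0,1-P_j]$ with probability at least $1/e$, so $\mathrm{sd}(p)\le3(1-P_j)$. Thus $\mathrm{sd}(v)\le12(1-P_j)$. Since this holds for both rows,

$$\mathrm{sd}(h(\zeta))\le42\min\{P,Q\}\qquad\text{for }|\zeta|\le10.\tag{5}$$

Now fix the row $i$ and the payoff. Write $\tau_t=\eta U$ with $U=Y-\omega(X)/80$, where

$$X=\frac{h(\zeta_i)}{P_i},\qquad Y=(1-P_i)X+(-1)^i\,\frac{\zeta_i-\zeta_0}{20}\cdot\frac{h(\zeta_0)+h(\zeta_i)}{2P_i}.$$

Both $X$ and $Y$ are affine in $\theta$ and have mean zero. Let $\sigma=\mathrm{sd}(X)$. By (5), $0<\sigma\le42$, and by the choice of $\zeta_0$, $\mathrm{sd}(Y)\le2\sigma$.

Facts (L1) and (L2) give $\mathbf P\{X\le-\sigma/4\}>1/9$. Hence

$$\mathbf E[U]\le-\frac1{80}\cdot\frac19\cdot\frac{\sigma^2/16}{1+42/4}\le-\frac{\sigma^2}{136000}.$$

Since $|U|\le|X|+|Y|$, fact (L3) gives $\mathbf P\{|U|>3s\sigma\}\le2e^{1-s}$. As $3\eta\sigma\le1/2$,

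$$\tfrac12\mathbf E\big[U^2e^{\eta|U|}\big]\le\tfrac92\sigma^2\int_0^\infty2e^{1-s}\,(s^2e^{s/2})'\,ds=144e\,\sigma^2\le400\sigma^2 .$$

Using $e^y\le1+y+\frac12y^2e^{|y|}$, we conclude that

$$\mathbf E[e^{\eta U}]\le1-\eta\sigma^2\Big(\frac1{136000}-400\eta\Big)\le1.\qquad□$$

**Proof of Theorem 3.1.** Let $W_t=\int w_t(\theta)\,d\theta$, so that $W_1=1$. Let $V_t$ be the value of $V$ in round $t$. By Lemma 3.3 and Jensen's inequality,

$$\frac{W_{t+1}}{W_t}=\frac{\int e^{\tau_t}d\mu_t}{\int e^{-\eta v}d\mu_t}\le e^{\eta V_t}.$$

Therefore

$$\ln W_{T+1}\le\eta\sum_{t=1}^TV_t.\tag{6}$$

We may assume $v^*>2/T$, since otherwise the shortfall is at most 2. Let $p^*$ be an optimal probability of row 1, and let

$$\Theta_0=\big\{(p,v)\in[0,1]^2:\ |p-p^*|\le1/T,\ \ v^*-2/T\le v\le v^*-1/T\big\}.$$

This set has area at least $T^{-2}$, and each of its points is feasible for every column of $\mathbf M$. By Jensen's inequality, $\ln W_{T+1}$ is at least $-2\ln T$ plus the average of $\ln w_{T+1}$ over $\Theta_0$.

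On $\Theta_0$ the quantity $\mathbf E_t|\tau_t|$ is bounded by an absolute constant, so we may take expectations and apply Lemma 3.2. This gives

$$\mathbf E[\ln W_{T+1}]\ge-2\ln T+\eta(Tv^*-2)+\eta\,\mathbf E\Big[\sum_{t=1}^T(V_t-x_t)\Big].$$

Comparing with (6) proves the theorem. □

## 4 Bounds on the shortfall for a fixed number of columns

Theorem 3.1 does not depend on $m$. We now show that its logarithm can be replaced by an iterated logarithm when $m$ is fixed.

**Theorem 4.1** *There is a player algorithm $A$ for games with two rows, given neither $m$ nor $T$, such that*

$$S_A(T)\le C_m\ln\ln T$$

*holds for every $2\times m$ matrix, every column player and every $T\ge16$. The constant $C_m$ depends only on $m$, and is polynomial in $m$.*

Unlike **ExpV**, this algorithm comes from the minimax theorem, and we do not claim that it is efficient.

Fix $T\ge 16$ and a set $\Theta$ of $N$ hypotheses. For a distribution $\mu$ on $\Theta$, define the potential

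$$\Phi(\mu)\stackrel{\rm def}{=}\sum_{\theta\in\Theta}\sum_{k=1}^{K}\mu_\theta^{\,2^{-k}},\qquad K=\lfloor\log_2(8+\ln T)\rfloor .$$

Every term is concave, and $0\le\Phi\le NK=O(N\ln\ln T)$.

The next two lemmas concern a single round. In both, a random hypothesis with law $\mu$ and a random column $(a,b)$ have a joint distribution of finite support. We write $\mathbf E_\theta$ for expectation given that the hypothesis is $\theta$. The information carried by the two rows is measured by the nonnegative quantities

$$I_1=8e^4\big(\Phi(\mu)-\mathbf E[\Phi(\mu(\cdot\mid a))]\big),\qquad I_2=8e^4\big(\Phi(\mu)-\mathbf E[\Phi(\mu(\cdot\mid b))]\big).$$

**Lemma 4.2** *Let $\mu_\theta\ge1/T$ and $\lambda=\mu_\theta^{-1/4}$. Let $f\ge0$ be a function of $a$ whose values lie in an interval of length 1. Then*

$$\big(\sqrt{\mathbf E_\theta f}-\sqrt{\mathbf Ef}\big)^2\le\lambda I_1,\tag{7}$$

$$\mathbf Ef\le55\lambda\,\mathbf E_\theta f+I_1.\tag{8}$$

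*The same holds for functions of $b$, with $I_2$ in place of $I_1$.*

**Proof.** Both inequalities are preserved when a nonnegative constant is added to $f$, so we may assume $0\le f\le1$. Let $L=\mu(\theta\mid a)/\mu_\theta$. Then $\mathbf EL=1$ and $\mathbf E_\theta f=\mathbf E[Lf]$.

Put $\ell=4+\ln\lambda$, and choose $\epsilon=2^{-k}$ with $\ell\le1/\epsilon<2\ell$. Then $2\le k\le K$ and $\mu_\theta^\epsilon\ge e^{-4}$. Let $\psi(L)=1-\epsilon+\epsilon L-L^\epsilon$. Keeping only the term $(\theta,k)$ of $\Phi$, we get

$$\mathbf E[\psi(L)]\le I_1/8 .$$

By concavity, $L^\epsilon\le1-2\epsilon+2\epsilon\sqrt L$, that is, $\psi(L)\ge\epsilon(1-\sqrt L)^2$. By the triangle inequality in $L^2$, the left side of (7) is at most

$$\mathbf E\big[f\,(1-\sqrt L)^2\big]\le \frac{I_1}{8\epsilon}\le\frac{\ell I_1}4\le\lambda I_1 .$$

If $L\le e^{-\ell}$, then $\psi(L)\ge\frac34-e^{-1/2}>\frac18$. This event therefore has probability at most $I_1$. It follows that $\mathbf Ef\le e^\ell\,\mathbf E[Lf]+I_1$, which gives (8) because $e^4<55$. □

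**Lemma 4.3** *Suppose that the random hypothesis is feasible for the random column with probability 1. Let $(P,V)$ be the mean of $\mu$. Then, for an absolute constant $C$,*

$$V-P\,\mathbf Ea-Q\,\mathbf Eb\le CN^3(PI_1+QI_2)+2N/T .$$

**Proof.** Discard hypotheses of probability zero, and let $s_\theta=\mathbf E_\theta u_\theta\ge0$. The left side equals

$$-\sum_\theta\mu_\theta^2s_\theta+\sum_{\{\theta,\theta'\}}\mu_\theta\mu_{\theta'}\big(-\mathbf E_{\theta'}u_\theta-\mathbf E_\theta u_{\theta'}\big),\tag{9}$$

where the second sum is over unordered pairs of distinct hypotheses. Pairs in which one probability is below $1/T$ contribute at most $2N/T$ in total. If $p=p'$, then $u_\theta-u_{\theta'}$ is constant, and the expression in parentheses is $-s_\theta-s_{\theta'}\le0$.

Fix any other pair. Abbreviate its probabilities as $\mu,\mu'$, and let $s'=s_{\theta'}$. Put $\lambda=\mu^{-1/4}$, $\lambda'=(\mu')^{-1/4}$ and $\Lambda=\max\{\lambda,\lambda'\}$.

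The lines $u_\theta=0$ and $u_{\theta'}=0$ meet at a point $(a_0,b_0)\in\mathbb R^2$, and

$$-u_\theta=\big[p(a_0-a)^+-q(b-b_0)^+\big]+\big[q(b_0-b)^+-p(a-a_0)^+\big].$$

Both brackets are nonpositive wherever $\theta$ is feasible. The same decomposition holds for $\theta'$. This splits the contribution of the pair into two halves, which are exchanged by swapping the rows. It suffices to bound the first half.

Name the pair so that $p>p'$. Let $x=\mathbf E_\theta(a_0-a)^+$ and $y=\mathbf E_\theta(b-b_0)^+$, and define $x',y'$ in the same way using $\mathbf E_{\theta'}$. Then

$$px\le qy,\qquad p'x'\le q'y'\le p'x'+s'.\tag{10}$$

The first half is $\mu\mu'D$, where $D=(px'-qy')+(p'x-q'y)$. With $c=880N$, we claim that

$$\mu\mu'D\le32c\,(PI_1+QI_2)+\frac{(\mu')^2s'}{2N}.\tag{11}$$

The lemma follows from this claim. Indeed, there are at most $N^2$ halves, and each hypothesis occurs in at most $2N$ of them. Thus the last terms of (11) are absorbed by the first sum in (9).

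We first show that $D$ is of second order. Let $\Delta_x=(\sqrt x-\sqrt{x'})^2$ and $\Delta_y=(\sqrt y-\sqrt{y'})^2$. By (7), $\Delta_x\le4\Lambda I_1$ and $\Delta_y\le4\Lambda I_2$. Put

$$\gamma=\frac{p'q}{pq'}\in[0,1),\qquad \alpha=\sqrt{px'},\qquad\beta=\sqrt{qy},\qquad\beta'=\sqrt{qy'}.$$

From (10) and $q\le q'$ we obtain $\beta'^2\ge\gamma\alpha^2$ and $p'x-q'y\le-(1-\gamma)\beta^2$. In particular, $D\le px'$.

If $D>0$, then $\alpha>\beta'$ and $1-\gamma\ge(\alpha^2-\beta'^2)/\alpha^2$. Therefore

$$D\le\frac{(\alpha^2-\beta'^2)(\alpha^2-\beta^2)}{\alpha^2}.$$

This forces $\alpha>\beta$, and so $D\le4(\alpha-\beta')(\alpha-\beta)$. Since $\beta\ge\sqrt{px}$, both factors are at most $\sqrt{p\Delta_x}+\sqrt{q\Delta_y}$. Whatever the sign of $D$, we have shown that

$$D\le8(p\Delta_x+q\Delta_y)\le32\Lambda(pI_1+qI_2).\tag{12}$$

Also $Q\ge q(\mu+\mu')$, so

$$\mu\mu'q\le Q\min\{\mu,\mu'\}=Q\Lambda^{-4}.\tag{13}$$

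If $\mu\mu'p\Lambda\le cP$, then (12) and (13) prove (11).

Suppose instead that $\mu\mu'p\Lambda>cP$. From $P\ge\mu p$ we get $\mu'\Lambda>c$. As $\mu'\lambda'\le1$, this implies $\Lambda=\lambda$. From $P\ge\mu'p'$ we get $p'<\mu\lambda p/c$. Since $\mu\lambda^2\le1$, we conclude that

$$\mu\lambda\le\mu'/c,\qquad\lambda p'\le p/c.\tag{14}$$

Applying (7) to $\theta'$ and then (8) to $\theta$ gives

$$x'\le2\,\mathbf E(a_0-a)^++2\lambda'I_1\le110\lambda x+4\lambda'I_1 .$$

By (10),

$$px\le qy\le2qy'+2q\Delta_y\le2p'x'+2s'+8q\lambda I_2 .$$

Together these give

$$px'\le220\lambda p'x'+220\lambda s'+880q\lambda^2I_2+4p\lambda'I_1 .$$

By (14), the first term on the right is at most $px'/2$. Hence

$$D\le px'\le440\lambda s'+1760q\lambda^2I_2+8p\lambda'I_1 .$$

Multiply by $\mu\mu'$. Using (14) for the first term, (13) for the second, and $\mu\mu'p\lambda'\le P$ for the third, we obtain (11). □

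**Lemma 4.4** *Let $\mathcal X\subset[0,1]^2$ be a finite set of columns containing $(1,1)$. Suppose that an adversary secretly picks $\theta=(p,v)\in\Theta$, and then adaptively plays columns of $\mathcal X$ for which $\theta$ is feasible. There is a player algorithm, depending on $\Theta$, $\mathcal X$ and $T$, that guarantees*

$$\mathbf E\Big[\sum_{t=1}^T(v-x_t)\Big]\le C'N^4\ln\ln T,$$

*where $C'$ is an absolute constant.*

**Proof.** Both sides have finitely many deterministic strategies. By the minimax theorem, it is enough to attain the bound against each known mixture of the adversary's strategies.

Let $\mu^t$ be the law of $\theta$ given the player's observations before round $t$. Play row 1 with probability $P$, the mean of $p$ under $\mu^t$. Given these observations, the row is independent of $\theta$ and the current column. The conditional expectation of $\Phi(\mu^t)-\Phi(\mu^{t+1})$ is therefore $(PI_1+QI_2)/(8e^4)$.

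Applying Lemma 4.3 conditionally and summing over $t$ gives the bound $8e^4CN^3\cdot NK+2N$. □

**Proof of Theorem 4.1.** We first give an algorithm that knows $T$, and bound its shortfall at every time $T'\le T$. As in [17], entries not yet learned are treated as equal to 1.

The algorithm keeps sets $\mathcal A$ and $\mathcal B$. They consist of the number 1 and the payoffs seen so far in rows 1 and 2, respectively. An *epoch* ends whenever one of the sets grows, so there are at most $2m+1$ epochs.

At the start of an epoch, consider the lines $p=0$, $p=1$, and $v=pa+qb$ for $(a,b)\in\mathcal A\times\mathcal B$. Let $\Theta$ be the set of points of $[0,1]^2$ at which two of these lines cross. Then $N\le(m+1)^4$. During the epoch, run the algorithm of Lemma 4.4 with

$$\mathcal X=(\mathcal A\times\mathcal B)\cup\{(v,v):(p,v)\in\Theta\}.$$

Condition on the past at the start of the epoch. Let $\mathbf M'$ be obtained from $\mathbf M$ by raising to 1 every entry that is not in the set of its row. Its value $v'$ is at least $v^*$. The lower envelope of finitely many lines attains its maximum over $[0,1]$ at an endpoint or a crossing. Hence $\mathbf M'$ has an optimal strategy $p'$ with $(p',v')\in\Theta$.

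Consider the adversary who picks $(p',v')$ and simulates the actual column player, using the corresponding columns of $\mathbf M'$. Once the epoch has ended or time $T'$ has passed, he plays $(v',v')$, which adds nothing to the sum in Lemma 4.4.

The simulated and actual payoffs agree throughout the epoch, except possibly in its last round. The expected shortfall of the epoch is thus at most $C'N^4\ln\ln T+1$. Summing over epochs gives $O(m^{17}\ln\ln T)$.

To remove the knowledge of $T$, make successive runs of lengths $T_r$, where $\log_2\log_2T_r=2^r$ for $r=1,2,\dots$. The last run begun by time $T$ has $2^r\le2\log_2\log_2T$, and the bounds for the runs form a geometric series. □

## 5 Lower bounds on the shortfall

In this section we show that each of the three rates is unavoidable. The bounds apply even to algorithms that know $m$ and $T$. The first holds although the player is told that the game is one of two given matrices.

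**Theorem 5.1** *For all $m\ge2$ and $T\ge2$,*

$$S^*(2,m,T)\ge\tfrac15\,(\log_2\log_2T-3).$$

**Proof.** The matrices

$$\mathbf M_0=\begin{pmatrix}0&0\\ 1/2&1/2\end{pmatrix},\qquad\mathbf M_1=\begin{pmatrix}0&1\\ 1&1/2\end{pmatrix}$$

have values $1/2$ and $2/3$. Suppose that an algorithm has shortfall at most $R$ in both, against every column player. Let $Z\subseteq[T]$ be the random set of rounds in which it plays row 1 in $\mathbf M_0$. Then $R\ge\mathbf E|Z|/2$.

Fix $t\le T$ and $F\subseteq[t]$. In $\mathbf M_1$, let the column player use column 1 in the rounds of $F$ and column 2 in the others, until the row player first receives 1. From then on he uses a minimax strategy.

Before this happens, the payoffs are those of $\mathbf M_0$, and each round adds at least $1/6$ to the shortfall. The probability that this lasts for $t$ rounds is $\mathbf P\{Z\cap[t]=F\}$. The first payoff of 1 subtracts $1/3$, and later rounds contribute nonnegatively in expectation. Therefore

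$$\mathbf P\{Z\cap[t]=F\}\le(6R+2)/t.\tag{15}$$

Let $B=\lceil12R+5\rceil$ and $t_k=B^{2^k-1}$ for $k\ge0$. Let $E_k$ be the event that $|Z\cap[t_j]|\ge j$ for all $j\le k$.

On $E_k\setminus E_{k+1}$, the set $Z\cap[t_{k+1}]$ has exactly $k$ elements, and its $j$-th smallest element is at most $t_j$. There are at most $t_1\cdots t_k=t_{k+1}B^{-(k+1)}$ such sets. If $t_{k+1}\le T$, then (15) gives

$$\mathbf P\{E_k\setminus E_{k+1}\}\le(6R+2)B^{-(k+1)}.$$

These bounds sum to at most $1/2$.

For the largest $k$ with $t_k\le T$, we thus have $\mathbf P\{E_k\}\ge1/2$, and so $R\ge k/4$. Since $T<t_{k+1}$,

$$\log_2\log_2T\le4R+1+\log_2\log_2(12R+6)\le5R+3.\qquad□$$

With many columns, the opponent can disclose the optimal strategy much more slowly.

**Theorem 5.2** *Let $m\ge3$ and $L=\min\{T,\lfloor(m-1)/2\rfloor\}$. Then*

$$S^*(2,m,T)\ge\frac{\ln L}{32000}-1.$$

Appendix A contains the proof. This bound matches Theorem 3.1 whenever $m\ge T^\varepsilon$. The exact order remains open when $m$ grows, but more slowly than every power of $T$.

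Finally, a third row restores the full difficulty of the bandit problem. The game is matching pennies with one row duplicated, and the calculation is that of [2, Appendix A].

**Theorem 5.3** *For all $T\ge n\ge3$ and $m\ge2$,*

$$S^*(n,m,T)\ge\sqrt{nT}/160 .$$

**Proof.** Let $\mathbf M^{(i)}$ have $(1,0)$ as row $i$ and $(0,1)$ as every other row. Its value is $1/2$. The column player chooses column 1 independently in each round with probability $1/2+\epsilon$, where $\epsilon=\frac1{25}\sqrt{n/T}$.

Write $\mathbf P_i$ for the resulting law of the observations, and $N_i$ for the number of plays of row $i$. The shortfall is $\epsilon(T-2\mathbf E_iN_i)$.

Let $\mathbf P_0$ be the law of the observations when every row pays 1 with probability $1/2-\epsilon$ and 0 otherwise. The chain rule for relative entropy gives

$$\mathrm{KL}(\mathbf P_0\,\|\,\mathbf P_i)=2\epsilon\ln\frac{1+2\epsilon}{1-2\epsilon}\cdot\mathbf E_0N_i\le9\epsilon^2\,\mathbf E_0N_i .$$

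By Pinsker's inequality, $\mathbf E_iN_i\le\mathbf E_0N_i+3\epsilon T\sqrt{\mathbf E_0N_i/2}$. Since $\sum_i\mathbf E_0N_i=T$, the shortfall averaged over $i$ is at least

$$\epsilon T\Big(1-\frac2n-3\sqrt2\,\epsilon\sqrt{T/n}\Big)\ge\frac{\sqrt{nT}}{25}\Big(\frac13-\frac{3\sqrt2}{25}\Big)\ge\frac{\sqrt{nT}}{160}.\qquad□$$

For the matching upper bound, the algorithm of [1] guarantees $\max_i\mathbf E\sum_t(\mathbf M_{ij_t}-x_t)=O(\sqrt{nT})$ against adaptive opponents. Averaging over $i$ with an optimal mixed strategy, as in [2, Theorem 9.3], bounds the shortfall by the same quantity.

## A Proof of Theorem 5.2

We make the shortfall of each round proportional to the squared error in estimating a parameter. We then apply the van Trees inequality, as Keskin and Zeevi [8] do for dynamic pricing.

We need the following form of the inequality [6]. Let $p$ have a continuously differentiable density on an interval, vanishing at the endpoints, with Fisher information $\mathcal I_0$. Let $H$ take finitely many values, with probabilities continuously differentiable in $p$ and Fisher information $\mathcal I(p)$. Then every function $\hat p$ of $H$ satisfies

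$$\mathbf E[(\hat p-p)^2]\ge\frac1{\mathcal I_0+\mathbf E[\mathcal I(p)]}.\tag{16}$$

Let $\varphi(\xi)=\cos^2(\pi\xi/2)$ on $[-1,1]$ and $\varphi=0$ elsewhere. This is a continuously differentiable density with $\int\varphi'^2/\varphi=\pi^2$. Draw $\xi_0,\xi_1,\dots$ independently from $\varphi$, and set $p=1/2+\xi_0/6$. Then $p\in[1/3,2/3]$ and $\mathcal I_0=36\pi^2$.

The columns of the matrix are the points

$$\big(\tfrac12+qz,\ \tfrac12-pz\big),\qquad|z|\le\tfrac12,$$

with both coordinates rounded up to multiples of $1/L$. As $z$ grows, the first coordinate is nondecreasing and the second is nonincreasing. Distinct columns thus have distinct differences $a-b\in[-1,1]$, so there are at most $2L+1\le m$ columns. The mixed strategy $(p,q)$ shows that the value is at least $1/2$.

Let $H_t$ be the row player's observations before round $t$, and let $\hat p_t$ be his probability of playing row 1 given $H_t$. For $t\le L$, the column player uses

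$$z_t=(\xi_t+p-\hat p_t)/4 .$$

Afterwards he uses a minimax strategy. Given $p$ and $H_t$, the expected payoff of round $t\le L$ before rounding is $\frac12-\frac14(\hat p_t-p)^2$. Rounding adds at most $1/L$. Hence the shortfall, averaged over $p$, is at least

$$\frac14\sum_{t=1}^L\mathbf E[(\hat p_t-p)^2]-1.\tag{17}$$

It remains to bound the Fisher information of $H_t$. Given $p$, $H_t$ and $i_t$, the payoff before rounding is $\alpha+\beta\xi_t$. Here $\beta=q/4$ for row 1, $\beta=-p/4$ for row 2, and $\alpha=\frac12+\beta(p-\hat p_t)$. We have $|\beta|\ge1/12$, and the derivatives of $\alpha$ and $\beta$ in $p$ have modulus at most 1.

The density $\varphi((y-\alpha)/\beta)/|\beta|$ is continuously differentiable in $p$. Its logarithmic derivative has modulus at most $12+24|\varphi'(\xi_t)|/\varphi(\xi_t)$. Its Fisher information is therefore at most $(12+24\pi)^2<8000$. By the Cauchy–Schwarz inequality on each rounding interval, rounding cannot increase this information.

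Given the history, the probabilities of the rows do not depend on $p$. The logarithmic derivative of the likelihood of $H_t$ is thus a sum of $t-1$ martingale differences, each of variance less than $8000$. Since also $\mathcal I_0<8000$, inequality (16) gives

$$\mathbf E[(\hat p_t-p)^2]\ge\frac1{8000\,t}.$$

Substituting in (17), we find that for some $p$ the shortfall is at least $(\ln L)/32000-1$. □
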